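# Accelerating the Newton–Schulz Method by Secant-Type Schemes with Memory: Constructions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a matrix with singular values in $[1/\kappa,1]$, the Newton–Schulz method needs $2\log_2\kappa+O(1)$ steps to bring the residual down to $1/2$. We study how far memory can reduce this number at the same cost of two matrix products per step, with coefficients independent of the matrix and of $\kappa$. The schemes considered place one node of a divided difference at an affine combination of the last $s+1$ iterates. For $s=1$, we give a superlinearly convergent scheme needing at most $1.13\log_2\kappa+O(1)$ steps. For every $s\ge6$, we give one needing at most $(1+2^{5-s})\log_2\kappa+s^2$ steps. Conversely, every scheme of the family with bounded weights and residuals needs at least $(1+c\,4^{-s})\log_2\kappa-O(1)$ steps, where $c>0$ depends only on the bounds. We also prove that Newton–Schulz iterations with prescribed scalings and no memory cannot match the new schemes uniformly over large ranges of $\kappa$. The results hold in exact arithmetic and extend to the Moore–Penrose inverse.

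**Keywords:** matrix inverse; Moore–Penrose inverse; methods with memory; condition number; lower bounds

**MSC:** 65F20; 65H99; 15A09

## 1. Introduction

The standard way to invert a matrix using only matrix products is the Newton–Schulz method (NS),
$$X_{k+1}=2X_k-X_kAX_k .$$
It converges quadratically, but for an ill-conditioned matrix almost all of its steps are spent before the quadratic regime begins.

Several remedies are known. In 1991, Pan and Schreiber [1] halved the length of the initial phase by a Chebyshev scaling, which requires a lower bound for the smallest singular value. Esmaeili and Pirnia [2] shortened it by using a third product in each step. More recently, Sao [3] designed high-degree steps with few products, while Kostadinov et al. [4] and Yang et al. [5] computed the coefficients from the current residual.

Memory offers another route. Artidiello et al. [6] studied the secant method (SM). Cordero, Maimó, Torregrosa and Vassileva [7] added a Kurchatov-type method (MKTM) and a Steffensen method with memory (SMM), the latter of order $1+\sqrt2$. However, on ill-conditioned matrices all three need more products than NS (see Section 6). Moreover, SM and MKTM have the same order but very different iteration counts in the tables of [7]. They differ only in the position of one node of a divided difference, so we ask where that node should be placed.

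Applying $x\mapsto x-F(x)/F[x,w]$ to $F(x)=1/x-a$ gives $x+w-wax$. This leads to the family
$$W_k=\sum_{j=0}^{s}b_jX_{k-j},\qquad X_{k+1}=X_k+W_k-W_kAX_k,\qquad k\ge0, \tag{1}$$
with real weights satisfying $\sum_jb_j=1$. Each step costs two products. The choices $W_k=X_k$, $W_k=X_{k-1}$ and $W_k=2X_{k-1}-X_k$ give NS, SM and MKTM. For general equations, nodes between the last two iterates were studied by Hernández and Rubio [8]. Our nodes are extrapolated beyond the newest iterate, as in the momentum methods of optimization.

We assume that $A$ has been divided by an upper bound for its norm, so that $\|A\|_2\le1$. The seeds are $X_{-j}=\tau_jA^*$, $0\le j\le s$, with real constants $\tau_j$. We denote by $N(\kappa)$ the least $k\ge0$ such that
$$\|I-X_kA\|_2\le\tfrac12\quad\text{for every square } A \text{ with singular values in }[1/\kappa,1],$$
with $N(\kappa)=\infty$ if there is none. From that point, $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps of NS give a residual at most $\varepsilon<1/2$.

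For NS with $X_0=A^*$, we have $N(\kappa)=2\log_2\kappa+O(1)$. Our results are as follows.

- Fixed weights give $N(\kappa)\le1.13\log_2\kappa+O(1)$ with $s=1$, and $N(\kappa)\le(1+2^{5-s})\log_2\kappa+s^2$ with any $s\ge6$ (Theorems 2 and 3).
- With bounded weights and residuals, the coefficient of $\log_2\kappa$ exceeds one by at least a constant times $4^{-s}$. This holds even if the weights vary with $k$ (Theorem 4).
- Over the range $\kappa\le2^L$, every memoryless NS iteration with prescribed scalings exceeds $\log_2\kappa$ by at least $\sqrt L/5-2$ steps for some $\kappa$. With memory, $O(\log^2L)$ extra steps suffice (Theorem 5).

Thus, memory recovers the rate of [1] to any accuracy without a bound for the smallest singular value. We are not aware of an earlier two-product scheme with constant coefficients that does so.

### Residual Polynomials and Order of Convergence

Until Section 5, $A$ is square and nonsingular. For arbitrary seeds, the residuals $E_k=I-X_kA$ satisfy
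$$E_{k+1}=(I-W_kA)(I-X_kA)=\Big(\sum_{j=0}^sb_jE_{k-j}\Big)E_k. \tag{2}$$
For our seeds, $E_k$ is Hermitian with eigenvalues $e_k(\sigma)$, where $\sigma$ runs over the singular values of $A$ and
$$e_{-j}(z)=1-\tau_jz^2,\qquad e_{k+1}=e_k\sum_{j=0}^sb_je_{k-j}. \tag{3}$$
For $k\ge0$, $e_k$ is a real polynomial in $z^2$ of degree at most $2^k$, and $e_k(0)=1$. The extremal property of Chebyshev polynomials therefore gives the classical bound $N(\kappa)\ge\log_2\kappa-O(1)$, which Theorem 4 improves.

For the local order, we use a special case of a standard result.

**Theorem 1** ([9], Section 9.2). *Let $\varepsilon_k\ge0$ tend to zero and satisfy $\varepsilon_{k+1}\le B\varepsilon_k\varepsilon_{k-s}$ for a constant $B$ and all large $k$. Then its R-order is at least the positive root $p_s>1$ of $p^{s+1}=p^s+1$.*

If $E_k\to0$, then (2) shows that $\|E_k\|_2$ is eventually nonincreasing, so Theorem 1 applies with $B=\sum_j|b_j|$. Hence, convergence of (1) to $A^{-1}$ always has R-order at least $p_s$. Since (2) has no linear term, the derivative of the iteration at $A^{-1}$ is nilpotent. The schemes are therefore stable there in the sense used in [7].

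Sections 2 and 3 construct the schemes, and Section 4 proves the lower bounds. Section 5 treats the Moore–Penrose inverse. A comparison and the conclusions follow.

## 2. A Scheme with One Stored Iterate

The node of MKTM is $X_k-2(X_k-X_{k-1})$. Reversing the sign of the correction gives $W_k=3X_k-2X_{k-1}$, that is,
$$X_{k+1}=4X_k-2X_{k-1}-(3X_k-2X_{k-1})AX_k,\qquad X_{-1}=X_0=A^*. \tag{4}$$

**Theorem 2.** *For every nonsingular $A$ with $\|A\|_2\le1$, scheme (4) converges to $A^{-1}$ with R-order at least $(1+\sqrt5)/2$. Moreover,*
$$N(\kappa)\le\frac{2\log_2\kappa}{\log_2(2+\sqrt2)}+O(1)\le1.13\log_2\kappa+O(1).$$

**Proof.** The case $\sigma=1$ is trivial, so fix $\sigma\in(0,1)$. Write $e_k=e_k(\sigma)$ and $q_k=3e_k-2e_{k-1}$. Then
$$e_{k+1}=e_kq_k,\qquad q_{k+1}=e_k(3q_k-2),\qquad q_0=e_0=1-\sigma^2 .$$
Put $a=1+\sqrt2$. We claim that, as long as $e_0,\dots,e_k$ are positive,
$$ae_k-\sqrt2\le q_k\le e_k<1. \tag{5}$$
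This holds for $k=0$. If it holds for $k$, then $e_{k+1}\le e_k^2<e_k$, so $q_{k+1}\le e_{k+1}$. Also,
$$q_{k+1}-ae_{k+1}+\sqrt2=(2-\sqrt2)e_kq_k-2e_k+\sqrt2\ge\sqrt2(1-e_k)^2 .$$
This proves the claim. If all $e_k$ are positive, then $e_{k+1}\le e_k^2$ gives $e_k\to0$.

Otherwise, let $m$ be the first index with $e_m\le0$, and put $u=e_{m-1}$ and $v=-e_m$. By (5), $0\le v\le u(\sqrt2-au)$. Maximizing over $u>0$ gives
$$v\le\frac1{2a}<0.208,\qquad uv\le\frac{8\sqrt2}{27a^2}<0.072 .$$
We then obtain, in turn,
$$e_{m+1}=3v^2+2uv\in[0,0.274],\qquad q_{m+1}=3e_{m+1}+2v\in[0,1.238],$$
$$e_{m+2}\in[0,0.34],\qquad |q_{m+2}|\le2e_{m+1}\le0.548,\qquad |e_{m+3}|<0.19,$$
$$|q_{m+3}|=e_{m+2}(2+6e_{m+1}-9e_{m+2})\le3.65^2/36<0.9 .$$
The box $|e|\le0.19$, $|q|\le0.9$ is invariant, because $0.19\cdot4.7<0.9$. Hence $e_k\to0$, and $|e_k|\le1/2$ for all $k\ge m$. The order follows from Theorem 1.

To count the steps, put $y_k=1-e_k$, $\mu=2+\sqrt2$ and $d_k=y_k-(2-\sqrt2)y_{k-1}$. While $y_0,\dots,y_k\le1/4$, we have
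$$0<y_{k-1}\le y_k,\qquad(\sqrt2-1)y_k\le d_k\le y_k,\qquad y_{k+1}\ge\tfrac74y_k .$$
Consequently,
$$d_{k+1}=\mu d_k-y_k(3y_k-2y_{k-1})\ge\mu d_k(1-3y_k).$$
Over these indices, the product of the factors $1-3y_k$ is at least $\prod_{i\ge0}\big(1-\tfrac34(\tfrac47)^i\big)>0$. Since $d_0=(\sqrt2-1)\sigma^2$, we get $e_k<3/4$ for some $k\le\log_\mu\sigma^{-2}+O(1)$, uniformly in $\sigma$. For each $j\ge k+2$, either $0<e_j\le(3/4)^4$ or $j\ge m$. In both cases, $|e_j|\le1/2$. $\square$

## 3. Schemes with Longer Memory

### 3.1. Design of the Weights

Consider the map $f\mapsto f(f-2\rho)$. For $\rho=0$, it is the residual map of NS. For $\rho=1$, it sends $1+2\cos\vartheta$ to $1+2\cos2\vartheta$, so it is the Chebyshev map underlying [1]. That map leaves the fixed point $f=3$ at the maximal rate four, but it is chaotic.

We let $\rho$ be a weighted sum of earlier residuals. Each singular value then has its own $\rho$, which stays near one until its residual begins to fall, and then decreases. The weights must prevent it from decreasing too fast, whatever the earlier residuals were.

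Define the increasing convex $C^1$ function
$$\Gamma(\rho)=\begin{cases}\rho^2,&\rho\ge1/2,\\ \rho-1/4,&\rho\le1/2.\end{cases}$$
For $s\ge6$, put $t=2^{-2^{4-s}}$, $\gamma=1+2t$ and
$$t_j=t^{2^j}\ \ (0\le j\le s-3),\qquad t_{s-2}=0,\qquad t_{s-1}=-\tfrac14,\qquad t_s=t-\frac{4t}{\gamma}.$$
Then $t_{s-3}=1/4$ and $t_j=\Gamma(t_{j-1})$ for $1\le j<s$. Also, $\Gamma(t_{s-1})=-\frac12\le t_s\le-\frac13$, since these inequalities reduce to $(2t-1)^2\ge0$ and $(6t-1)(t-1)\le0$.

The scheme is (1) with
$$c_j=\frac{t_{j-1}-t_j}{4},\qquad b_0=\gamma,\qquad b_j=-2\gamma c_j\quad(1\le j\le s), \tag{6}$$
and seeds $X_0=A^*$, $X_{-1}=\dots=X_{-s}=0$. We have $c_j>0$ and $\sum_jc_j=t/\gamma<1/3$. Hence $\sum_jb_j=1$ and $\sum_j|b_j|<5$.

For fixed $\sigma$, put $f_k=\gamma e_k(\sigma)$. Then (3) becomes
$$f_{k+1}=f_k(f_k-2\rho_k),\qquad\rho_k=\sum_{j=1}^sc_jf_{k-j}. \tag{7}$$

### 3.2. Convergence Analysis

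The first lemma limits the decrease of $\rho_k$. Its proof uses the classical "bathtub" rearrangement argument.

**Lemma 1.** *If $f_{k-s},\dots,f_k\in[-1,\gamma]$, then $-1/3\le\rho_k\le t$ and $\rho_{k+1}\ge\Gamma(\rho_k)$.*

**Proof.** The bounds on $\rho_k$ follow from $\sum_jc_j=t/\gamma<1/3$. Put $\phi_j=(\gamma-f_{k-j})/4\in[0,1]$ for $0\le j\le s$. Let $\phi$ be the step function equal to $\phi_j$ on $(t_j,t_{j-1}]$, for $1\le j\le s$. Then
$$\rho_k=t-\int_{t_s}^t\phi .$$
By construction,
$$4c_{j+1}\le\Gamma(t_{j-1})-\Gamma(t_j),\qquad1\le j<s. \tag{8}$$
Since $t-4c_1=\Gamma(t)$, it follows that
$$\rho_{k+1}=t-4c_1\phi_0-\sum_{j=1}^{s-1}4c_{j+1}\phi_j\ge\Gamma(t)-\int_{t_s}^t\phi\,\Gamma' .$$
Let $\chi$ be the indicator of $[\rho_k,t]$, which has the same integral as $\phi$. As $\Gamma'$ is nondecreasing, $(\phi-\chi)(\Gamma'-\Gamma'(\rho_k))\le0$. Integration gives $\int\phi\,\Gamma'\le\Gamma(t)-\Gamma(\rho_k)$, which proves the lemma. $\square$

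Next, we construct a moving interval that traps $f_k$. Put $J(h)=[-h,3h]$ and $\bar\rho=\max\{\rho,1/4\}$, and define the nondecreasing function
$$\psi(\rho)=\begin{cases}\rho,&\rho\ge1/4,\\(\rho+1/4)^2,&0\le\rho\le1/4,\\1/16,&\rho\le0.\end{cases}$$
Direct substitution gives $\psi(\Gamma(\rho))=\bar\rho^{\,2}$.

**Lemma 2.** *If $\rho\ge-1/3$ and $f\in J(\psi(\rho))$, then $f(f-2\rho)\in J(\bar\rho^{\,2})$.*

**Proof.** Write $g=f(f-2\rho)=(f-\rho)^2-\rho^2$. If $\rho\ge1/4$, then $|f-\rho|\le2\rho$, and the claim follows.

If $0\le\rho\le1/4$, then $g\ge-1/16$. Put $h=\psi(\rho)\le1/4$. Then $3h-2\rho=3\rho^2-\rho/2+3/16\le1/4$. Convexity in $f$ gives
$$g\le\max\{h(h+2\rho),\,3h(3h-2\rho)\}\le3/16 .$$

If $-1/3\le\rho\le0$, then $|f-2\rho|\le3/16+2/3<1$. Thus $|g|\le|f|$, and $g\ge0$ whenever $f\ge0$. Hence $g\in J(1/16)$. $\square$

**Theorem 3.** *Let $s\ge6$. For every nonsingular $A$ with $\|A\|_2\le1$, scheme (6) satisfies $\|E_k\|_2\le1$ and converges to $A^{-1}$ with R-order at least $p_s$. For every $\kappa\ge1$,*
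$$N(\kappa)\le(1+2^{5-s})\log_2\kappa+s^2 .$$

**Proof.** Fix $\sigma\in(0,1]$, and put $\delta=1-t$ and $\lambda=4-5\delta$. Then $\delta\le2^{4-s}\ln2$, $\delta<1/6$ and $\lambda>3$. We have $4c_1\le\delta$, and $c_{j+1}\le2c_j$ by (8). Therefore,
$$\sum_{j=1}^sc_j3^{-j}\le\delta/4. \tag{9}$$

*Initial growth.* Put $y_k=\gamma-f_k$ and $w_k=\sum_jc_jy_{k-j}=t-\rho_k$. Then $y_0=\gamma\sigma^2$, the earlier $y_i$ vanish, and
$$y_{k+1}=y_k+(\gamma-y_k)(y_k-2w_k).$$
Let $k_0$ be the first $k\ge0$ with $f_k\le3\rho_k$, or equivalently $y_k-3w_k\ge\delta$. For now, we allow $k_0=\infty$.

Suppose that $0\le k<k_0$ and $y_i\ge\lambda y_{i-1}\ge0$ for all $i\le k$; these inequalities hold for $k=0$. By (9), $0\le w_k\le\delta y_k/4$. Since $y_k-3w_k<\delta$, we get $y_k<8\delta/7$. Hence
$$4\ge\frac{y_{k+1}}{y_k}\ge1+\Big(3-2\delta-\frac{8\delta}7\Big)\Big(1-\frac\delta2\Big)\ge\lambda ,$$
and in particular $y_{k+1}<1$. By induction, $\lambda^k\sigma^2\le y_k<1$ for $0\le k<k_0$. Thus
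$$k_0\le1+\log_\lambda\sigma^{-2}. \tag{10}$$
Moreover, $f_i\in[0,\gamma]$ for $i\le k_0$, and $\rho_{k_0}\ge t-1/3>1/4$. Therefore $f_{k_0}\in J(\psi(\rho_{k_0}))$.

*Trapping.* Suppose that $f_i\in[-1,\gamma]$ for all $i\le k$ and that $f_k\in J(\psi(\rho_k))$. Lemmas 1 and 2 give
$$f_{k+1}\in J(\bar\rho_k^{\,2})=J\big(\psi(\Gamma(\rho_k))\big)\subseteq J(\psi(\rho_{k+1})). \tag{11}$$
Since $\bar\rho_k\le t$, we also have $f_{k+1}\in[-1,\gamma]$. Hence (11) holds for all $k\ge k_0$, and $|e_k(\sigma)|\le1$ for all $k$.

*Contraction.* Suppose that $\bar\rho_k\le h$ for all $k\ge K$, where $K\ge k_0$. By (11), $f_k\le3h^2$ for $k>K$. Thus $\rho_k\le h^2$ for $k\ge K+s+1$.

Starting from $h=t$ and applying this $s-3$ times, we reach $h=1/4$. Hence
$$|f_k|\le3/16\qquad\text{for }k>k_0+(s-3)(s+1). \tag{12}$$
After $s$ further steps, $|f_k-2\rho_k|\le5/16$, so $f_k\to0$. Theorem 1 gives the order.

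Finally, (10) and (12) give $N(\kappa)\le2\log_2\kappa/\log_2\lambda+s^2$. With $u=2^{4-s}\le1/4$, we have $\lambda\ge4(1-u)$, so $\log_2\lambda\ge2(1-u)$. Therefore $2/\log_2\lambda\le1+2u$. $\square$

## 4. Lower Bounds

### 4.1. Schemes with Memory

A zero of $e_k$ is a zero of every later residual polynomial. We show that finite memory forces all these polynomials to be small on a common complex disc around that zero. Such discs slow down the initial phase.

The argument is of Phragmén–Lindelöf type. A related fact for memoryless iteration is that a polynomial of degree $d$ with connected Julia set has fixed-point multipliers of modulus at most $d^2$, with Chebyshev polynomials as the extremal case [10]. We do not use that result.

Write $D_r=\{z:|z|\le r\}$. For a real polynomial $p$ with $|p|\le M$ on $[-1,1]$, and for $0<r\le1$, define
$$m_p(r)=\sup\Big\{\frac{\ln^+(|p(z)|/M)}{\operatorname{Im}z}:\ z\in D_r,\ \operatorname{Im}z>0\Big\}.$$
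This is finite, because the numerator is Lipschitz and vanishes on $[-1,1]$. It is nondecreasing in $r$, and $|p(z)|\le M\exp(m_p(r)|\operatorname{Im}z|)$ on $D_r$.

**Lemma 3.** *Let $p$ and $r$ be as above.*

*(a) If $H\ge0$ and $|p|\le M\exp H$ on $D_r$, then $m_p(r/2)\le2H/r$.*

*(b) Let $|w|\le1/4$, $v=\operatorname{Im}w$ and $0<\varrho\le v/2$. If $|p(rz)|\le M$ for $|z-w|\le\varrho$, then*
$$m_p(r/4)\le\Big(1-\frac{v^2}{\ln(3v/\varrho)}\Big)m_p(r).$$

**Proof.** Put $u(z)=\ln^+(|p(rz)|/M)$ and $y=\operatorname{Im}z$. The function $u$ is subharmonic in the upper half of the unit disc and vanishes on its diameter.

(a) By the maximum principle,
$$u(z)\le\frac{2H}{\pi}\arg\frac{1+z}{1-z}=\frac{2H}\pi\arctan\frac{2y}{1-|z|^2}.$$
For $|z|\le1/2$, this is at most $2Hy$.

(b) The Green function of the half-disc with pole $w$ is
$$G(z)=\frac12\ln\Big(1+\frac{4yv}{|z-w|^2}\Big)-\frac12\ln\Big(1+\frac{4yv}{|1-z\bar w|^2}\Big).$$
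On the circle $|z-w|=\varrho$, we have $y\ge v/2$ and $G\le\ln(3v/\varrho)$. Put $\beta=v/(2\ln(3v/\varrho))$, so that $y-\beta G\ge0$ on this circle. The maximum principle gives
$$u\le r\,m_p(r)\,(y-\beta G)$$
outside the small disc, while $u=0$ inside it. For $|z|\le1/4$, we have $16yv\le1$, and so
$$G\ge\tfrac12\ln(1+16yv)-2\big(\tfrac{16}{15}\big)^2yv\ge\big(8\ln2-2.28\big)yv\ge3yv .$$
The claim follows. $\square$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Consider a scheme (1), with seeds $\tau_jA^*$, whose weights may depend on $k$ but not on $A$. Suppose that, for some $B\ge2$ and $M\ge1$, we have $\sum_j|b_j|\le B$ at every step and $|e_k|\le M$ on $[0,1]$ for every $k$. Then*
$$N(\kappa)\ge\Big(1+\frac{c\,4^{-s}}{(BM\ln B)^2}\Big)\log_2\kappa-O(1),$$
*where the last term depends on the scheme but not on $\kappa$.*

**Proof.** We begin with two observations. First, for $a\ge0$ and $k,l\ge0$, induction in (3) gives
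$$\max_{j\le k}|e_j(z)|\le B^a\quad\Longrightarrow\quad\max_{j\le k+l}|e_j(z)|\le B^{(a+1)2^l-1}. \tag{13}$$
Second, since $e_k(0)=1$, the Schwarz lemma gives
$$|e_k|\le Q\text{ on }D_r\quad\Longrightarrow\quad|e_k(\sigma)|>\tfrac12\ \text{ for }0<\sigma<\frac r{2Q+2}. \tag{14}$$

Put $r_i=2^{-20i}$. Choose $i_0\ge1$ so that the seed polynomials have modulus in $[1/2,2]$ on $D_{r_{i_0}}$. For $i\ge i_0$, let $K_i\ge0$ be the largest $k$ such that
$$\max_{j\le k}|e_j|\le B^{2^{40}}\quad\text{on }D_{r_i}.$$
If this bound holds for all $k$, then (14) gives $N(\kappa)=\infty$ for large $\kappa$. We may therefore assume that each $K_i$ is finite. Clearly $K_{i+1}\ge K_i$.

Call $i$ a *zero scale* if $e_{K_i}$ vanishes somewhere in $D_{r_i/8}$, and a *free scale* otherwise. Write $m_j=m_{e_j}$.

*Free scales.* At a free scale, no $e_j$ with $j\le K_i$ vanishes in $D_{r_i/8}$. Indeed, the seeds have no zeros there, and $e_j$ divides $e_{K_i}$ for $j\ge0$.

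The branch $h=\ln e_j$ with $h(0)=0$ is even and satisfies $\operatorname{Re}h\le2^{40}\ln B$. The Borel–Carathéodory inequality gives $|h|\le2^{41}\ln B$ on $D_{r_i/16}$. Since $h(0)=h'(0)=0$, the Schwarz lemma gives $|h|\le512\ln B$ on $D_{r_{i+1}}$. As $513\cdot2^{30}<2^{40}$, (13) yields
$$K_{i+1}\ge K_i+30. \tag{15}$$

*Zero scales.* Put $r=r_i$ and $k=K_i$. Let $e_k(rz_0)=0$, with $|z_0|\le1/8$. Since $e_k$ is real, we may assume $y_0=\operatorname{Im}z_0\ge0$. Set
$$H=2^{s+41}\ln B,\qquad\Lambda=2H,\qquad\varrho_0=\frac1{3BM\Lambda}.$$
For $k\le j\le k+s$, (13) gives $|e_j|\le\exp H$ on $D_r$. By Lemma 3(a),
$$|e_j(rz)|\le M\exp(\Lambda|\operatorname{Im}z|),\qquad|z|\le1/2. \tag{16}$$
All these polynomials vanish at $rz_0$. The Schwarz lemma on $|z-z_0|\le1/\Lambda$ gives
$$|e_j(rz)|\le M\Lambda\exp(\Lambda y_0+1)\,|z-z_0|.$$
Therefore,
$$|e_j(rz)|\le1/B\qquad\text{for }|z-z_0|\le\varrho_0\exp(-\Lambda y_0). \tag{17}$$
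This holds for $s+1$ consecutive indices, so (3) extends it to all $j\ge k$.

We now apply Lemma 3(b), noting that $\Lambda\varrho_0\le1/6$.

- If $y_0\le\varrho_0$, the radius in (17) exceeds $3\varrho_0/4$. Take $w=z_0+\mathrm i\varrho_0/2$ and $\varrho=\varrho_0/4$. Then $v^2/\ln(3v/\varrho)\ge\varrho_0^2/(4\ln18)$.
- If $y_0=\xi\varrho_0$ with $\xi>1$, take $w=z_0$ and $\varrho=\frac12\varrho_0\exp(-\Lambda y_0)$. Then $\ln(3v/\varrho)\le\ln(6\xi)+\xi/6\le2\xi$, so $v^2/\ln(3v/\varrho)\ge\varrho_0^2/2$.

In both cases, with $\eta=\varrho_0^2/12$, we obtain
$$m_j(r_{i+1})\le(1-\eta)\,m_j(r_i)\qquad\text{for all }j\ge K_i. \tag{18}$$

*Combining the scales.* By (13) and Lemma 3(a), $m_k(1/2)\le C_02^k$ for a constant $C_0$ depending on the scheme. Consider the $l$ scales $i_0\le i<i_0+l$, and put $r=r_{i_0+l}$ and $K=K_{i_0+l}$. We claim that
$$|e_k|\le Q:=\max\{B^{2^{40}},\,M\exp C_0\}\quad\text{on }D_r,\qquad0\le k\le(20+\eta/4)l. \tag{19}$$
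For $k\le K$, this holds by the definition of $K$. If at least $3l/4$ of the scales are free, then (15) gives $K\ge22l$, and the claim follows.

Otherwise, at least $l/4$ are zero scales. For $K<k\le(20+\eta/4)l$, (18) gives
$$r\,m_k(r)\le C_02^{k-20l}(1-\eta)^{l/4}\le C_0 .$$
This proves (19).

By (14) and (19), $N(\kappa)>(20+\eta/4)l$ whenever $\kappa>(2Q+2)2^{20(i_0+l)}$. Hence $N(\kappa)\ge(1+\eta/80)\log_2\kappa-O(1)$. The theorem follows, for example with $c=2^{-100}$. $\square$

Theorems 3 and 4 determine, up to a factor of two, the memory needed for a leading coefficient $1+\varepsilon$, where $0<\varepsilon<1$. The choice $s=\lceil\log_2(1/\varepsilon)\rceil+5$ suffices, with $B=5$ and $M=1$. For any fixed $B$ and $M$, it is necessary that $s\ge\frac12\log_2(1/\varepsilon)-O(1)$.

For constant weights and the seeds of Section 3, neither large weights nor large residuals can replace memory.

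**Corollary 1.** *For every $s$, there is $\varepsilon_s>0$ with the following property. Every scheme (1) with constant weights, $\tau_0\ne0$, $\tau_1=\dots=\tau_s=0$ and residual polynomials uniformly bounded on $[0,1]$ satisfies $N(\kappa)\ge(1+\varepsilon_s)\log_2\kappa-O(1)$.*

**Proof.** Let $M\ge1$ bound the residuals, and write $e_k=1-a_kz^2+\cdots$. By (3),
$$\sum_{k\ge0}a_k\zeta^k=\frac{\tau_0}{1-\zeta-\sum_jb_j\zeta^{j+1}} .$$
Markov's inequality in the variable $z^2$ gives $|a_k|\le2M4^k$, so the denominator has no zero in $|\zeta|<1/4$. The moduli of its coefficients therefore sum to at most $5^{s+1}$, and we may take $B=5^{s+1}$.

Estimate (16) also holds with $\exp H$ in place of $M$, since $|e_j|\le\exp H$ on $D_r$. The proof of Theorem 4 thus works with $\varrho_0=1/(3B\Lambda\exp H)$, which depends only on $s$. $\square$

### 4.2. Scaled Schemes without Memory

We now compare memory with scaling. Consider
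$$X_0=\tau A^*,\qquad X_{k+1}=\alpha_kX_k-\beta_kX_kAX_k, \tag{20}$$
with real coefficients chosen in advance. This includes the method of [1], which attains $\log_2\kappa+O(1)$ steps for the value of $\kappa$ to which it is tuned. The next result shows that no schedule does so for all $\kappa$ at once.

**Theorem 5.** *Let $L\ge2$ be an integer. Every scheme (20) satisfies*
$$\sup_{1\le\kappa\le2^L}\big(N(\kappa)-\log_2\kappa\big)\ge\frac{\sqrt L}5-2 .$$
*For scheme (6) with $s=\lceil\log_2L\rceil+5$, the same quantity is at most $(\log_2L+6)^2+1$.*

**Proof.** The second statement follows from Theorem 3. For the first, put $h=\max_{2\le m\le L}(N(2^m)-m)$, which we may assume finite.

Let $\phi_k(y)=\alpha_ky-\beta_ky^2$, $y_0(x)=\tau x$ and $y_{k+1}=\phi_k\circ y_k$. The eigenvalues of $X_kA$ are $y_k(\sigma^2)$. The intervals $R_k=y_k([0,1])$ contain zero, and they have positive length for $k\le N(2^L)$. For $k<N(2^L)$, put
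$$\ell_k=\frac{|R_k|\max_{R_k}|\phi_k'|}{|R_{k+1}|}.$$
The chain rule gives
$$\max_{[0,1]}|y_k'|\le|R_k|\prod_{i<k}\ell_i. \tag{21}$$
If $\phi_k$ is monotone on $R_k$, then $\ell_k\le2$. Otherwise, affine changes of the argument and the value reduce it to $y\mapsto y^2$ on $[-a,1]$, with $0<a\le1$. In that case, $\ell_k=2(1+a)\le4$.

Call a subinterval of $R_k$ *large* if it contains an endpoint of $R_k$ and has length at least $\frac34|R_k|$. If $\ell_k\ge15/4$, then $a\ge7/8$. A large interval then contains $[-a,0]$ or $[0,1]$, so its image contains $[0,a^2]$ and is again large.

Fix $2\le m\le L$, and put $I_k=y_k([0,4^{-m}])$ and $J_k=y_k([4^{-m},1])$. Their union is $R_k$. For $k\le m-2$, (21) gives $|I_k|\le|R_k|/16$, so $J_k$ is large. For $k=N(2^m)$, we have $J_k\subseteq[1/2,3/2]$ and $0\in R_k$, so
$$|J_k|\le\tfrac23|R_k|,\qquad|I_k|\ge\tfrac13|R_k|. \tag{22}$$
Thus $J_k$ is no longer large. Hence some index $i$ with $m-2\le i<N(2^m)\le m+h$ has $\ell_i<15/4$.

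In particular, $g=h+2\ge1$. Taking $m=2,\,2+g,\,2+2g,\dots$ up to $L$, we find at least $(L-1)/g$ distinct such indices below $N(2^L)$. Now (21) and (22), with $m=L$, give
$$\frac{4^L}3\le\prod_{i<N(2^L)}\ell_i\le4^{L+h}\Big(\frac{15}{16}\Big)^{(L-1)/g}.$$
Therefore $g(g-1)\ge(L-1)\ln(16/15)/\ln4\ge(L-1)/25$, and so $g\ge\sqrt L/5$. $\square$

## 5. Extension to the Moore–Penrose Inverse

The products in (1) and (20) are also defined for rectangular matrices.

**Theorem 6.** *Let $A\in\mathbb C^{m\times n}$ satisfy $0<\|A\|_2\le1$. Schemes (4) and (6) converge to $A^\dagger$, with R-orders at least $(1+\sqrt5)/2$ and $p_s$, respectively. All the bounds on $N(\kappa)$ remain valid if it is defined through $\|A^\dagger A-X_kA\|_2$, over matrices whose nonzero singular values lie in $[1/\kappa,1]$.*

**Proof.** Let $A=U\Sigma V^*$ be a reduced singular value decomposition, with $\Sigma$ nonsingular. By induction, $X_k=VY_kU^*$, where $Y_k$ is generated by the same scheme applied to $\Sigma$. Hence
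$$X_k-A^\dagger=V(Y_k-\Sigma^{-1})U^*,\qquad A^\dagger A-X_kA=V(I-Y_k\Sigma)V^* .$$
The errors and residuals have the same norms as those for $\Sigma$. In particular, the two definitions of $N(\kappa)$ agree. $\square$

## 6. Comparison of the Schemes

Table 1 lists the coefficients of $\log_2\kappa$ in the numbers of steps and products. They are derived analytically; we report no floating-point experiments. For SM, SMM and MKTM, we use the seeds $X_{-1}=A^*$ and $X_0=A^*/2$ of [7].

The residuals of SM and SMM satisfy $e_{k+1}=e_ke_{k-1}$ and $e_{k+1}=e_k^2e_{k-1}$. They are therefore products of powers of the seed polynomials, with exponents growing at the rates $(1+\sqrt5)/2$ and $1+\sqrt2$.

For MKTM, $y_k=1-e_k$ satisfies $y_{k+1}=2y_{k-1}-2y_{k-1}y_k+y_k^2$. Thus $\nu_k=\max\{|y_k|,\sqrt2|y_{k-1}|\}$ satisfies $\nu_{k+1}\le\sqrt2\nu_k+3\nu_k^2$. Since $\nu_0=O(\kappa^{-2})$ at $\sigma=1/\kappa$, it follows that $N(\kappa)\ge4\log_2\kappa-O(1)$.

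**Table 1.** Cost of the initial phase, as rounded coefficients of $\log_2\kappa$.

| Method | Products per step | Steps | Products |
|---|---|---|---|
| MKTM [7] | 2 | $\ge4$ | $\ge8$ |
| SM [6] | 2 | 2.88 | 5.76 |
| SMM [7] | 3 | 1.57 | 4.72 |
| NS | 2 | 2 | 4 |
| Scheme (4) | 2 | $\le1.13$ | $\le2.26$ |
| Scheme (6) | 2 | $\le1+2^{5-s}$ | $\le2+2^{6-s}$ |
| Scaled NS [1], tuned to a known $\kappa$ | 2 | 1 | 2 |

The first four rows are consistent with Table 1 of [7], which reports 67, 51, 28 and 36 iterations for these methods at size 500.

## 7. Conclusions

Within family (1), memory can shorten the initial phase of NS by any asymptotic factor below two, with the same number of products per step and no knowledge of the condition number. With bounded weights and residuals, the factor two is never attained, and coming within $\varepsilon$ of it takes $\Theta(\log(1/\varepsilon))$ stored iterates. A single stored iterate already gives a factor above $1.77$.

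Scheme (4) is the natural candidate for computation. Because of the term $s^2$, the further gain of scheme (6) and the separation in Theorem 5 appear only for very large $\kappa$. We have not analyzed rounding errors. The lower bounds do not cover coefficients computed from $A$ or steps with more than two products.

One gap remains. For fixed $B\ge5$ and $M\ge1$, the smallest possible excess of the leading coefficient over one lies between constant multiples of $4^{-s}$ and $2^{-s}$. We have not determined the exact base.

## References

1. Pan, V.; Schreiber, R. An improved Newton iteration for the generalized inverse of a matrix, with applications. *SIAM J. Sci. Stat. Comput.* **1991**, *12*, 1109–1130.
2. Esmaeili, H.; Pirnia, A. An efficient quadratically convergent iterative method to find the Moore–Penrose inverse. *Int. J. Comput. Math.* **2017**, *94*, 1079–1088.
3. Sao, P. Fast evaluation of truncated Neumann series by low-product radix kernels. *arXiv* **2026**, arXiv:2602.11843.
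4. Kostadinov, M.V.; Krstić, M.; Rajković, K.; Petković, M.D. Algorithm with variable coefficients for computing matrix inverses. *arXiv* **2026**, arXiv:2603.08196.
5. Yang, S.; Wang, Z.; Balabanov, O.; Erichson, N.B.; Mahoney, M.W. PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training. *arXiv* **2026**, arXiv:2601.22137.
6. Artidiello, S.; Cordero, A.; Torregrosa, J.R.; Vassileva, M.P. Generalized inverses estimations by means of iterative methods with memory. *Mathematics* **2020**, *8*, 2.
7. Cordero, A.; Maimó, J.G.; Torregrosa, J.R.; Vassileva, M.P. Improving Newton–Schulz method for approximating matrix generalized inverse by using schemes with memory. *Mathematics* **2023**, *11*, 3161.
8. Hernández, M.A.; Rubio, M.J. A uniparametric family of iterative processes for solving nondifferentiable equations. *J. Math. Anal. Appl.* **2002**, *275*, 821–834.
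9. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
10. Buff, X. On the Bieberbach conjecture and holomorphic dynamics. *Proc. Am. Math. Soc.* **2003**, *131*, 755–759.
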